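# The Approximation Ratio of Rule Boosting with Independent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting builds an additive ensemble one rule at a time. How much of the risk reduction of the best $k$ rules does it recover in $k$ rounds? Yang, Le Bodic and Boley showed that about half can be lost, suggested from experiments that this is the worst case, and left upper bounds on the loss open. We determine the worst-case recovered fraction for the squared loss and independent features, with no assumption on the marginals, the targets or the rule weights. For $d$ features and $k=2^\ell$ rules it is $1/\binom{\ell+d-1}{d-1}$, up to a factor $2^{O(\min\{d,\ell\})}$. It is $\Theta(1/\log^{d-1}k)$ for every fixed $d$, and $\Theta(d^{-\lfloor\log_2k\rfloor})$ for every fixed $k$. Boosting is therefore a constant-factor approximation for one feature and in no higher dimension. The guarantee follows by rewriting an arbitrary ensemble so that little cancellation remains between its rules. The matching datasets come from rare binary features and from low-discrepancy point sets.

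**Keywords:** Gradient boosting · Approximation gap · Rule learning · Product distribution · Discrepancy

## 1 Introduction

An additive rule ensemble predicts with a weighted sum of indicators of axis-parallel boxes [10]. Such a model is readable only when it is short, so the relevant benchmark for a learning algorithm is the best ensemble with a given number $k$ of rules. Gradient boosting [9] and its corrective variants [16,20] select rules greedily and may fall short of this benchmark. Yang, Le Bodic and Boley [19] constructed one-dimensional datasets on which the shortfall approaches $1/2-1/(4k-2)$ of the initial risk. They found no larger gap on 21 real datasets, read this as evidence of tightness, and proposed upper bounds as future work.

General results on greedy algorithms do not supply such a bound. The eigenvalue guarantee of Das and Kempe [6] is vacuous for rules, since the indicator of an interval is the sum of the indicators of its halves. The rates in [2,7,16] depend on the $\ell_1$ norm of the comparator's weights, and sparse recovery results such as [13] assume that this norm is controlled. However, two almost equal boxes can carry huge weights of opposite sign. Other related work concerns different quantities. Ki and Guntuboyina [12] analyze the global optimizer of the XGBoost objective and leave the greedy algorithm open. Discrepancy theory has been used to bound the expressive power of boosted stumps and boxes [1,5]. For greedy induction of a single decision tree, quasi-polynomial size bounds are known under uniform and product distributions on binary inputs [4,17].

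In this work, we determine the worst-case ratio $\rho(k,d)$ between the risk reductions of $k$ boosted rules and of the best $k$ rules when the $d$ features are independent. For $k=2^\ell$ we prove

$$\rho(k,d)=2^{\pm O(\min\{d,\ell\})}\binom{\ell+d-1}{d-1}^{-1}.$$

When either parameter is fixed, our bounds match up to constants for all $k\ge2$:

$$\rho(k,d)=\Theta_d\big(\log^{1-d}k\big),\qquad \rho(k,d)=\Theta_k\big(d^{-\lfloor\log_2k\rfloor}\big).$$

The results hold for stepwise, corrective and idealized boosting, and the guarantee extends in expectation to random samples of any size. Thus the worst-case gap tends to the whole initial risk already for two independent features, and the bound of [19] is not tight. In fixed dimension, however, corrective boosting recovers any fixed fraction below one of the optimal reduction with $O(k\log^{d-1}k)$ rules, and this order is necessary.

The main step is a structural theorem. Under a product measure, any sum of $k$ rules can be rewritten with other rules whose norms add up to little, however much the original rules cancel. Its proof uses unbalanced Haar functions [11] and a recursion in which one branch may keep all rules only if the others keep about half. Recursions of this kind appear in decision tree learning [8] and population recovery [18]. Our hard datasets in fixed dimension combine the nets of Niederreiter and Xing [14] with Roth's empty-cell argument [15]; see [3] for related estimates on the discrepancy of nets.

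Section 2 fixes the setting. Section 3 proves the upper bound on the gap, and Section 4 proves the matching lower bound. Section 5 discusses what remains open.

## 2 Background

A **box** $B\subseteq\mathbb R^d$ is a product of intervals, which may be unbounded. A **rule** is a function $\beta 1_B$ with $\beta\in\mathbb R$, and an **ensemble** is a finite sum of rules. For a dataset $(\mathbf x_i,y_i)_{i=1}^n$, we write $\mu$ for the empirical distribution of the inputs, $\langle u,v\rangle$ for the average of $uv$ over the data, and $\|\cdot\|$ for the associated norm.

The dataset is a **product design** if $\mu$ is the product of its marginals. Its targets are arbitrary. Every dataset with one feature is a product design, including those of [19].

### 2.1 Measures of Approximation Quality

As in the theoretical part of [19], we use the unregularized squared loss. The **risk** of $f$ is $R(f)=\|y-f\|^2$, and its **risk reduction** is $\Delta(f)=R(0)-R(f)$. Let $f_k^*$ minimize the risk among ensembles of at most $k$ rules. It is a least-squares fit on its boxes, so $\Delta(f_k^*)=\|f_k^*\|^2$.

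Let $f_t$ be the model after $t$ boosting rounds. The worst-case **approximation ratio** and **approximation gap** are

$$\rho(k,d)=\inf\frac{\Delta(f_k)}{\Delta(f_k^*)},\qquad \Gamma(k,d)=\sup\frac{R(f_k)-R(f_k^*)}{R(0)}.$$

Both range over all product designs in $\mathbb R^d$ with $\Delta(f_k^*)>0$ and all ways of breaking ties. Since $\Delta(f_k^*)\le R(0)$, we have $\rho\le1-\Gamma$.

### 2.2 Boosting Variants

Boosting starts from $f_0=0$. Given the residual $r_t=y-f_t$, gradient boosting selects a box attaining

$$\gamma(r_t)=\max_{B:\,\mu(B)>0}\frac{\langle r_t,1_B\rangle^2}{\mu(B)}.\tag{1}$$

The **stepwise** variant then optimizes the weight of the new box, and the **corrective** variant refits all weights.

**Idealized** boosting, or forward selection, also refits all weights, but it selects the box that gives the least risk after refitting. Its score is that of (1) with $\mu(B)$ replaced by the squared distance from $1_B$ to the span of the selected boxes, where $0/0=0$. In all three variants, round $t+1$ reduces the risk by at least $\gamma(r_t)$.

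## 3 Upper Bound on Boosting Risk Gap

For a probability measure $\mu$, define the **atomic norm** of an ensemble by

$$\|f\|_*=\inf\Big\{\sum_i|c_i|\sqrt{\mu(B_i)}\;:\;f=\sum_ic_i1_{B_i}\ \ \mu\text{-almost everywhere}\Big\},$$

where the sums may use any finite number of boxes. On a dataset, (1) gives

$$|\langle r,f\rangle|\le\sqrt{\gamma(r)}\,\|f\|_*.\tag{2}$$

Let $A(k,d)$ be the least constant such that

$$\|f\|_*^2\le A(k,d)\,\|f\|_{L^2(\mu)}^2$$

for every product probability measure $\mu$ on $\mathbb R^d$ and every ensemble $f$ of at most $k$ rules. We allow real $k$, so $A(k,d)=0$ for $k<1$, and $A(k,0)=1$ for $k\ge1$. We first bound $A(k,d)$ and then derive the guarantee for boosting.

### 3.1 Rewriting an Ensemble with Little Cancellation

If $u$ is a sum of mutually orthogonal functions $u_j$, the triangle and Cauchy–Schwarz inequalities show that

$$\|u_j\|_*^2\le c_j\|u_j\|^2\ \text{ for all } j\quad\Longrightarrow\quad\|u\|_*^2\le\Big(\sum_jc_j\Big)\|u\|^2.\tag{3}$$

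On the line, a sum of $k$ rules is a sum of fewer than $2k$ rules with disjoint intervals. Hence $A(k,1)\le2k$.

For general $d\ge 1$, we separate the first feature, whose marginal is $\mu_1$, and write

$$f=\sum_{i=1}^k1_{I_i}(x_1)\,h_i(x_2,\dots,x_d),$$

where each $h_i$ is a rule. We call the intervals $I_i$ the **sides**. The first axis splits into finitely many intervals on which all $1_{I_i}$ are constant. We collapse each to a point and delete points of mass zero. Boxes in the collapsed space lift to boxes of the same measure, so we may assume that the first axis is a finite ordered set with positive masses. Rules with an empty side are dropped, and rules of weight zero are added if needed to have exactly $k$ nonempty sides.

For a nonempty interval $U$ of this axis, define the average and the oscillation of $f$ on $U$ by

$$E_Uf=\frac1{\mu_1(U)}\int_Uf\,d\mu_1=\sum_i\frac{\mu_1(I_i\cap U)}{\mu_1(U)}\,h_i,\qquad O_Uf=1_U\cdot(f-E_Uf).$$

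The maps $f\mapsto1_UE_Uf$ and $f\mapsto O_Uf$ are orthogonal projections. If $h$ is an ensemble of at most $m$ rules in the remaining features, independence gives

$$\|1_Uh\|_*^2\le\mu_1(U)\|h\|_*^2\le A(m,d-1)\,\|1_Uh\|^2.\tag{4}$$

Our two recursions for $A$ use the nondecreasing function

$$H(m)=3A(m,d-1)+4\sum_{i\ge0}2^iA(m/2^i,d-1).$$

**Lemma 1.** *Let $U$ be a nonempty interval of the first axis.*

*(a) If at most $m$ of the functions $1_{I_i}$ are nonconstant on $U$, then $\|O_Uf\|_*^2\le H(m)\|O_Uf\|^2$.*

*(b) If at most $m$ sides meet $U$, then $\|1_Uf\|_*^2\le H(m)\|1_Uf\|^2$.*

*In particular, $A(k,d)\le H(k)$.*

*Proof.* A *cut* consists of an index $i$ and a gap between consecutive points of $U$ at which $1_{I_i}$ changes value. There are at most $2m$ cuts. Build a binary tree of intervals with root $U$ by splitting every interval that contains a cut at a median of its cuts. Cuts at the splitting gap belong to neither child. A node at depth $j$ then contains at most $2m/2^j$ cuts, and every $1_{I_i}$ is constant on every leaf.

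For an internal node $J$, let $\psi_J$ be a unit vector of $L^2(\mu_1)$ that is supported on $J$, is constant on each child, and has mean zero. These vectors form an orthonormal basis of the mean-zero functions on $U$ that are constant on the leaves. Therefore

$$O_Uf=\sum_J\psi_J\,g_J,\qquad g_J=\sum_i\langle1_{I_i},\psi_J\rangle\,h_i,$$

and the terms of the first sum are orthogonal.

Only indices with a cut in $J$ contribute to $g_J$. Their number $m_J$ is at most $m$ at the root, and at most $m/2^{j-1}$ at depth $j\ge1$. Applying (4) on the two children of $J$, and then (3), gives $\|\psi_Jg_J\|_*^2\le2A(m_J,d-1)\|\psi_Jg_J\|^2$. There are at most $2^j$ nodes at depth $j$, so

$$\sum_J2A(m_J,d-1)\le H(m)-A(m,d-1).$$

By (3), this proves (a). For (b), add the orthogonal term $1_UE_Uf$, to which (4) applies. □

Lemma 1 loses a constant factor for every feature, which suffices when $d$ is small. For large $d$ we need a recursion in which the term that keeps all $k$ rules has coefficient exactly one.

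**Lemma 2.** *For integers $k,d\ge1$ and $0<\eta\le1/4$,*

$$A(k,d)\le\max\Big\{64\,H\big((1-\eta)k\big),\ \ A(k,d-1)+64\,H\big((\tfrac12+\eta)k\big)\Big\}.$$

*Proof.* Put $H_1=H((1-\eta)k)$ and $H_2=H((\frac12+\eta)k)$, so that $H_2\le H_1$. Write $I_i=[a_i,b_i]$. For $\theta\in\{\eta,\frac12\}$, let $a(\theta)$ be the $\lceil\theta k\rceil$-th largest left endpoint, and let $b(\theta)$ be the $\lceil\theta k\rceil$-th smallest right endpoint. Then:

1. At most $(1-\theta)k$ sides contain a point to the left of $a(\theta)$. The same holds to the right of $b(\theta)$.
2. Fewer than $\theta k$ sides have $a_i>a(\theta)$, and fewer than $\theta k$ have $b_i<b(\theta)$.

If $a(\eta)>b(\eta)$, split the axis just before $a(\eta)$. By Property 1, each part meets at most $(1-\eta)k$ sides. Lemma 1(b) and (3) give $\|f\|_*^2\le2H_1\|f\|^2$.

Otherwise, consider the three consecutive intervals

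$$L=[a(\tfrac12),a(\eta)),\qquad K=[a(\eta),b(\eta)],\qquad L'=(b(\eta),b(\tfrac12)].$$

Here $K$ is nonempty, and terms belonging to empty intervals are omitted below. By Property 2, at most $(\frac12+\eta)k$ sides fail to contain $L\cup K$, and the same holds for $K\cup L'$. We write $1_{<U}$ and $1_{>U}$ for the indicators of the points to the left and right of an interval $U$.

*Case 1: $L$ or $L'$ has more mass than $K$.* By symmetry, assume $\mu_1(L)>\mu_1(K)$, and let $U=L\cup K$. Decompose

$$f=\big(1_{<U}f+1_{>U}f+O_Uf\big)+1_UE_Lf+1_U(E_Uf-E_Lf).$$

The three terms in parentheses are projections of $f$ onto mutually orthogonal subspaces. By Lemma 1 and (3), their sum has atomic norm at most $\sqrt{3H_1}\|f\|$.

The ensemble $E_Lf$ has at most $(1-\eta)k$ rules by Property 1. Since $\mu_1(U)\le2\mu_1(L)$, we have $\|1_UE_Lf\|\le\sqrt2\|f\|$. It follows that the last term has norm at most $(1+\sqrt2)\|f\|$. In $E_Uf-E_Lf$, every rule whose side contains $U$ cancels, so at most $(\frac12+\eta)k$ rules remain. Applying (4) to these two terms yields

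$$\|f\|_*\le(\sqrt3+1+2\sqrt2)\sqrt{H_1}\,\|f\|\le8\sqrt{H_1}\,\|f\|.$$

*Case 2: $K$ has at least as much mass as each of $L$ and $L'$.* Let $M=L\cup K\cup L'$ and $g=f-1_ME_Mf$. Then

$$g=\big(1_{<M}f+1_{>M}f+O_Lf+O_Kf+O_{L'}f\big)+T_L+T_{L'},$$

where

$$T_Z=\Big(1_Z-\frac{\mu_1(Z)}{\mu_1(M)}1_M\Big)(E_Zf-E_Kf)\qquad\text{for }Z\in\{L,L'\}.$$

None of the seven terms changes when $f$ is replaced by $g$. In particular, the five terms in parentheses are projections of $g$ onto mutually orthogonal subspaces. By Lemma 1 and (3), their sum has atomic norm at most $\sqrt{5H_2}\|g\|$.

The ensemble $E_Zf-E_Kf=E_Zg-E_Kg$ has at most $(\frac12+\eta)k$ rules. Since $\mu_1(Z)\le\mu_1(K)$,

$$\sqrt{\mu_1(Z)}\,\|E_Zg-E_Kg\|\le\|1_Zg\|+\|1_Kg\|\le\sqrt2\,\|g\|.$$

Apply (4) to both parts of $T_Z$ and use $\mu_1(Z)/\sqrt{\mu_1(M)}\le\sqrt{\mu_1(Z)}$. This gives $\|T_Z\|_*\le2\sqrt{2H_2}\|g\|$, and hence

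$$\|g\|_*\le(\sqrt5+4\sqrt2)\sqrt{H_2}\,\|g\|\le8\sqrt{H_2}\,\|g\|.$$

Finally, $1_ME_Mf$ is orthogonal to $g$ and satisfies (4) with $m=k$. By (3), $\|f\|_*^2\le(A(k,d-1)+64H_2)\|f\|^2$. □

Solving the two recursions gives the structural theorem. From now on we write

$$N(\ell,d)=\binom{\ell+d-1}{d-1}.$$

**Theorem 1.** *There is an absolute constant $C_1$ such that, for all integers $\ell,d\ge1$,*

$$A(2^\ell,d)\le C_1^{\min\{d,\ell\}}\,2^\ell\,N(\ell,d).\tag{5}$$

*Moreover, $A(k,d)=O_k(d^{\lfloor\log_2k\rfloor})$ for every fixed integer $k\ge1$.*

*Proof.* Put $\alpha(\ell,d)=A(2^\ell,d)/2^\ell$ for $\ell\ge0$. We have $\alpha(\ell,1)\le2$, and Lemma 1 gives $\alpha(\ell,d)\le7\sum_{i=0}^\ell\alpha(i,d-1)$. Since $\sum_{i=0}^\ell N(i,d-1)=N(\ell,d)$, induction on $d$ yields

$$A(2^\ell,d)\le2\cdot7^{d-1}\,2^\ell N(\ell,d).$$

This proves (5) when $d\le\ell$.

For $d\ge\ell$, we claim that for all real $p\ge28$ and $m\ge0$,

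$$A(m,d)\le m^p\,(1+2^{30-p})^d.\tag{6}$$

We prove this for every $d\ge0$ by induction, the case $d=0$ being clear. Suppose it holds for $d-1$, and put $\Lambda=(1+2^{30-p})^{d-1}$. Then

$$H(m)\le m^p\Lambda\Big(3+4\sum_{i\ge0}2^{i(1-p)}\Big)\le11\,m^p\Lambda.$$

Lemma 2 with $\eta=7/p$ gives, for every integer $k\ge1$,

$$A(k,d)\le k^p\Lambda\max\{704\,e^{-7},\ 1+704\,e^{14}2^{-p}\}\le k^p\Lambda(1+2^{30-p}).$$

As $A(m,d)=A(\lfloor m\rfloor,d)$, the claim follows. Taking $p=30+\log_2(d/\ell)$ in (6) gives $A(2^\ell,d)\le(2^{30}e\,d/\ell)^\ell$. Since $N(\ell,d)\ge(d/\ell)^\ell$, this completes the proof of (5).

For the last statement we use induction on $k$, starting from $A(1,d)=1$. Let $k\ge2$ and $\ell=\lfloor\log_2k\rfloor$, and take $\eta=1/(4k)$. The two arguments of $H$ in Lemma 2 have integer parts $k-1$ and $\lfloor k/2\rfloor$. Also $H(m)\le11k\,A(m,d-1)$ for $m\le k$. The induction hypothesis therefore provides a constant $c$, depending only on $k$, with

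$$A(k,d)\le\max\{c\,d^\ell,\ A(k,d-1)+c\,d^{\ell-1}\}.$$

Induction on $d$ now gives $A(k,d)\le1+c\,d^\ell$. □

Independence cannot be dropped from Theorem 1. On an $m\times m$ grid, $g(i,j)=(-1)^i+(-1)^j$ is a sum of $2m$ rules, and every box with two grid points contains a zero of $g$. If the zeros are made heavy enough and the other points have equal mass, then $\|g\|^2/\gamma(g)\ge m^2/2$. By (2), $\|g\|_*^2/\|g\|^2$ is at least as large.

### 3.2 The Guarantee for Boosting

Let $c_{\rm b}=1$ for corrective and idealized boosting, and $c_{\rm b}=1/32$ for stepwise boosting. The next lemma is the standard analysis of greedy approximation [2,7], included for completeness.

**Lemma 3.** *On any dataset, let $f$ be an ensemble with $\Delta(f)=\delta>0$ and $\|f\|_*^2\le b$. Then*

$$\Delta(f_t)\ge c_{\rm b}\,\frac{t\delta^2}{4b+t\delta}.$$

*Proof.* Let $e_s=R(f_s)-R(f)=\delta-\Delta(f_s)$. This sequence is nonincreasing, and we may assume $e_t>0$. Convexity of $R$ gives $\langle r_s,f-f_s\rangle\ge e_s/2$.

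When all weights are refitted, $\langle r_s,f_s\rangle=0$, so (2) gives $\gamma(r_s)\ge e_s^2/(4b)$. Then $e_{s+1}\le e_s-e_s^2/(4b)$, which implies $1/e_{s+1}\ge1/e_s+1/(4b)$. Thus $e_t\le4b\delta/(4b+t\delta)$, which is the claim.

In the stepwise variant, the rule added to $f_s$ has norm $\sqrt{\gamma(r_s)}$ and reduces the risk by exactly $\gamma(r_s)$. Hence $\|f_s\|_*^2\le s\Delta(f_s)$. We may assume $\Delta(f_t)\le\delta/2$. For every $s<t$ we then have $e_s\ge\delta/2$ and $\|f-f_s\|_*^2\le2b+t\delta$. By (2), $\gamma(r_s)\ge\delta^2/(16(2b+t\delta))$. Summing over $s<t$ proves the claim. □

**Theorem 2.** *On every product design in $\mathbb R^d$ and for all $k,t\ge1$,*

$$\Delta(f_t)\ge\frac{c_{\rm b}\,t}{t+4A(k,d)}\,\Delta(f_k^*).\tag{7}$$

*Suppose instead that the data are $n\ge1$ independent copies of $(X,Y)$, where $\mathbf E[Y^2]<\infty$ and the law $P_X$ of $X$ satisfies $c_1\lambda\le P_X\le c_2\lambda$ for a product probability measure $\lambda$ and constants $c_1,c_2>0$. Let $\kappa=c_2/c_1$, and let $\Delta^*$ be the supremum of the population risk reduction over ensembles of $k$ rules. Then the reduction in training risk satisfies*

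$$\mathbf E[\Delta(f_t)]\ge\frac{c_{\rm b}\,t}{t+4\kappa A(k,d)}\,\Delta^*.\tag{8}$$

*Proof.* For (7), apply Lemma 3 to $f_k^*$ with $\delta=\|f_k^*\|^2$ and $b=A(k,d)\delta$.

For (8), let $f$ be the population least-squares fit on any $k$ boxes. Its population risk reduction is $\bar\delta=\mathbf E[f(X)^2]=\mathbf E[\Delta(f)]$. A representation $f=\sum_i\beta_i1_{B_i}$ that is valid $\lambda$-almost everywhere is almost surely valid on the sample. By Minkowski's inequality,

$$\mathbf E\Big(\sum_i|\beta_i|\sqrt{\mu(B_i)}\Big)^2\le\Big(\sum_i|\beta_i|\sqrt{P_X(B_i)}\Big)^2\le c_2\Big(\sum_i|\beta_i|\sqrt{\lambda(B_i)}\Big)^2.$$

Taking the infimum over representations shows that the empirical atomic norm satisfies

$$\mathbf E\|f\|_*^2\le c_2A(k,d)\|f\|^2_{L^2(\lambda)}\le\kappa A(k,d)\bar\delta.$$

On $\delta,b\ge0$, the quadratic-over-linear function $t\delta^2/(4b+t\delta)$ is convex, nondecreasing in $\delta$ and nonincreasing in $b$. It therefore remains convex when $\delta$ is replaced by $\max\{\delta,0\}$, and in this form Lemma 3 holds for every sign of $\Delta(f)$. Jensen's inequality gives (8) with $\bar\delta$ in place of $\Delta^*$. Taking the supremum over the $k$ boxes finishes the proof. □

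A sum of decision trees with $k$ leaves in total is an ensemble of $k$ rules, so Theorem 2 also compares rule boosting with every such model.

## 4 Matching Lower Bound on Boosting Risk Gap

Consider a finite grid with a product measure whose point masses are positive rationals. For a nonzero function $g$ on the grid, define its **spread** as

$$S(g)=\|g\|^2/\gamma(g).$$

A large spread means that no single rule explains much of $g$. Rescaling the measure does not change the spread, so we may use unnormalized masses.

### 4.1 From One Round to Many Rounds

The spread describes only the first boosting round. To control later rounds, we offer boosting a supply of slightly better rules that are unrelated to $g$. They play the role of the isolated points in the construction of [19].

**Lemma 4.** *Let $g$ be an ensemble of at most $k$ rules with spread $S$ on such a grid in $\mathbb R^d$. For every $t\ge1$ there is a product design in $\mathbb R^d$ on which all three variants, under any tie-breaking, satisfy*

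$$\Delta(f_t)\le\frac{2t}{S}\,\Delta(f_k^*),\qquad R(f_t)-R(f_k^*)\ge\Big(1-\frac{4t}{S}\Big)R(0).$$

*Proof.* Write the measure as $\mu_1\otimes\mu'$, with both factors of total mass one, and let $\gamma=\gamma(g)$. To the right of the values on the first axis, append new values $s_1<z_1<\dots<s_t<z_t$. Each $z_i$ has mass $1$, and each $s_i$ has a large integer mass $W$.

The target $y$ equals $g$ on the original grid, $\sqrt{2\gamma}$ on the slabs $\{x_1=z_i\}$, and $0$ on the slabs $\{x_1=s_i\}$. Thus $\|y\|^2=(S+2t)\gamma$, whatever the value of $W$. Repeating points in proportion to their masses turns this instance into a product design and rescales all risks by one common factor.

We show by induction that each of the first $t$ rounds selects a new slab $\{x_1=z_i\}$ and fits it exactly. Suppose this has been so until now. The residual is then zero on the selected slabs and equals $y$ elsewhere. Consider a nonempty box $I\times B'$.

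- If $I$ contains only original values, the box is disjoint from the selected slabs. Its score is at most $\gamma$ in every variant.
- If $I=\{z_i\}$, the score is $0$ when that slab has been selected. Otherwise it is $2\gamma\mu'(B')$, which equals $2\gamma$ only for the whole slab.
- In all other cases $I$ contains some $s_i$. The selected boxes vanish there, so the denominator of the score is at least $W\mu'(B')$ in every variant. The residual also vanishes on all slabs $\{x_1=s_i\}$, so by Cauchy–Schwarz the numerator is at most $(1+t)\mu'(B')\|y\|^2$. For large $W$ the score is below $\gamma$.

This proves the claim, and so $\Delta(f_t)=2t\gamma$. Restricting the rules of $g$ to the original values of the first axis shows that $\Delta(f_k^*)\ge\|g\|^2=S\gamma$. Both inequalities follow, because $(S-2t)/(S+2t)\ge1-4t/S$. □

### 4.2 Ensembles with Large Spread

When there are many features, a conjunction of disjunctions of rare events has large spread.

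**Lemma 5.** *For $d\ge\ell\ge1$, there is an ensemble of $2^\ell$ rules on a grid in $\mathbb R^d$ with spread at least $(d/(4\ell))^\ell$.*

*Proof.* Form $\ell$ groups of $q=\lfloor d/\ell\rfloor$ independent binary features, each equal to $1$ with probability $\pi=1/(2q^2)$. Any remaining features are constant. For one group, the disjunction

$$o=1-\prod_j1[x_j=0]$$

is a sum of two rules, and $\|o\|^2=1-(1-\pi)^q\ge q\pi/2$.

The score of a box $B$ against $o$ is $\mu(B)\Pr[o=1\mid B]^2$. If $B$ forces some feature to be $1$, then $\mu(B)\le\pi$. Otherwise $\Pr[o=1\mid B]^2\le(q\pi)^2\le\pi$. Hence $S(o)\ge q/2\ge d/(4\ell)$.

Let $g$ be the product of the $\ell$ disjunctions. It expands into $2^\ell$ rules. Both $\|g\|^2$ and the score of a box factor over the groups, so $S(g)=S(o)^\ell$. □

When there are few features, we use evenly distributed point sets. For a vector $\mathbf j$ of $d$ nonnegative integers, a **cell** of shape $\mathbf j$ is a set

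$$\prod_{i=1}^d\big[a_i2^{-j_i},(a_i+1)2^{-j_i}\big)\subseteq[0,1)^d$$

with integers $a_i$. Its **order** is $|\mathbf j|=\sum_ij_i$. There are exactly $N(\ell,d)$ shapes of order $\ell$. A **$(\tau,m,d)$-net** in base 2 is a multiset of $2^m$ points in $[0,1)^d$ with exactly $2^\tau$ points in each cell of order $m-\tau$.

We use the following consequence of the theorem of Niederreiter and Xing [14]: *there is an absolute constant $c_0$ such that, for all $d\ge1$ and $m\ge0$, a $(\tau,m,d)$-net in base 2 exists with $\tau\le\min\{m,c_0d\}$.* For $m\le c_0d$ one can take $\tau=m$ and any $2^m$ points. For larger $m$, the nets are initial segments of their sequences.

**Lemma 6.** *There is an absolute constant $C_2$ such that, for all $\ell,d\ge1$, some ensemble of $2^\ell$ rules on a grid in $\mathbb R^d$ has spread at least $C_2^{-d}\,2^\ell N(\ell,d)$.*

*Proof.* Let $G=\{i/2^\ell:1\le i\le2^\ell\}$. For $v\in G$, let $\operatorname{lev}(v)$ be the least $j\ge0$ for which $2^jv$ is an integer. For $\mathbf x\in G^d$, let $\operatorname{lev}(\mathbf x)$ be the vector of the levels of its coordinates. We equip $G^d$ with the product masses

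$$w(\mathbf x)=16^{-|\operatorname{lev}(\mathbf x)|}.$$

Let $P$ be a $(\tau,\ell-1,d)$-net as above, and put $s=\ell-1-\tau$. For $\sigma\in\{0,1\}^{\ell\times d}$, obtain $P'$ by adding $\sigma$ modulo 2 to the first $\ell$ binary digits of the coordinates of each point of $P$. This permutes the cells of every shape of order at most $\ell$, so $P'$ is a net with the same parameters. We choose $\sigma$ below. Counting with multiplicity, define

$$\nu(E)=|P\cap E|-|P'\cap E|,\qquad g(\mathbf x)=\nu\big([0,x_1)\times\dots\times[0,x_d)\big).$$

Each point of $P$ or $P'$ contributes the indicator of an orthant with weight $\pm1$, so $g$ is an ensemble of $2^\ell$ rules. By the net property, $\nu$ vanishes on cells of order at most $s$, and $|\nu|\le2^\tau$ on all other cells.

*Upper bound on $\gamma(g)$.* Let $\mathbf j=\operatorname{lev}(\mathbf x)$ and $u=|\mathbf j|-s$. The binary expansions of the $x_i$ partition $\prod_i[0,x_i)$ into cells with distinct shapes $\mathbf j'\le\mathbf j$. If $u\le0$, then $g(\mathbf x)=0$. Otherwise at most $\binom{u-1+d}{d}\le2^d4^u$ of these shapes have order above $s$, and so $|g(\mathbf x)|\le2^{\tau+d}4^u$. In both cases,

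$$|g(\mathbf x)|\sqrt{w(\mathbf x)}\le2^{\tau+d}4^{-s}.\tag{9}$$

Next, let $I$ be a nonempty interval of $G$, and let $v_0\in I$ have the least level, say $a$. Each of $v_0\pm2^{-a}$ lies outside $(0,1]$ or has level below $a$, so $I\subseteq(v_0-2^{-a},v_0+2^{-a})$. Thus $I$ has at most $2^i$ points of level $a+i$ for each $i\ge0$, and

$$\sum_{v\in I}4^{-\operatorname{lev}(v)}\le4^{-a}\sum_{i\ge0}2^{-i}\le2\Big(\sum_{v\in I}16^{-\operatorname{lev}(v)}\Big)^{1/2}.$$

Multiplying over the coordinates gives $\sum_{\mathbf x\in B}\sqrt{w(\mathbf x)}\le2^d\sqrt{w(B)}$ for every box $B$. Together with (9), this yields $|\langle g,1_B\rangle|\le2^{\tau+2d}4^{-s}\sqrt{w(B)}$. Hence, for every $\sigma$,

$$\gamma(g)\le4^{\tau+2d}\,16^{-s}.\tag{10}$$

*Lower bound on $\|g\|^2$.* Fix a shape of order $\ell$. At least half of its $2^\ell$ cells contain no point of $P$. For uniformly random $\sigma$, each point of $P'$ lies in a uniformly random cell of this shape. In expectation, at least $2^{\ell-2}$ points of $P'$ therefore lie in cells that miss $P$. A cell holds at most $2^\tau$ of them, so the expected number of cells of this shape with $\nu\ne0$ is at least $2^{s-1}$. Summing over shapes, we can fix $\sigma$ so that $\nu\ne0$ on at least $2^{s-1}N(\ell,d)$ cells of order $\ell$.

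The value of $\nu$ on a cell is an alternating sum of $g$ over its corners, where $g=0$ at corners with a zero coordinate. Since $g$ is integer-valued, each of these cells has a corner $\mathbf x\in G^d$ with $|g(\mathbf x)|\ge1$. Charge the cell to that corner.

A point $\mathbf x$ is a corner of at most $2^d$ cells of a given shape $\mathbf j$, and of none unless $\mathbf j\ge\operatorname{lev}(\mathbf x)$. With $i=\ell-|\operatorname{lev}(\mathbf x)|\ge0$, there are $\binom{i+d-1}{d-1}\le2^{i+d}$ such shapes of order $\ell$. So $\mathbf x$ is charged at most $4^d2^i\le4^d16^\ell w(\mathbf x)$ times, and

$$\|g\|^2\ge2^{s-1}N(\ell,d)\,4^{-d}\,16^{-\ell}.\tag{11}$$

Dividing (11) by (10) and substituting $s=\ell-1-\tau$ gives $S(g)\ge2^{-6-7\tau-6d}\,2^\ell N(\ell,d)$. The lemma follows from $\tau\le c_0d$. □

### 4.3 The Worst-Case Ratio

Combining these constructions with Section 3 gives the main result.

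**Theorem 3.** *There is an absolute constant $C$ such that the following holds for stepwise, corrective and idealized boosting. For all integers $\ell,d\ge1$ and $k=2^\ell$,*

$$C^{-\min\{d,\ell\}}\binom{\ell+d-1}{d-1}^{-1}\le\rho(k,d)\le1-\Gamma(k,d)\le C^{\min\{d,\ell\}}\binom{\ell+d-1}{d-1}^{-1}.\tag{12}$$

*For arbitrary integers $k\ge2$, both $\rho(k,d)$ and $1-\Gamma(k,d)$ are*

$$\Theta_d\big(\log^{1-d}k\big)\ \text{ for fixed }d,\qquad\Theta_k\big(d^{-\lfloor\log_2k\rfloor}\big)\ \text{ for fixed }k.$$

*Proof.* If some ensemble of at most $k$ rules has spread $S$, then (7) and Lemma 4 with $t=k$ give

$$\frac{k}{32\,(k+4A(k,d))}\le\rho(k,d)\le1-\Gamma(k,d)\le\frac{4k}{S}.\tag{13}$$

Theorem 1 now gives the first inequality of (12). For the last inequality, use Lemma 6 when $d\le\ell$. When $d\ge\ell$, use Lemma 5 and $N(\ell,d)\le(2ed/\ell)^\ell$, which give $S\ge(16e)^{-\ell}\,2^\ell N(\ell,d)$.

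For fixed $d$ we have $N(\ell,d)=\Theta_d(\ell^{d-1})$. In (13), apply (5) with $\ell=\lceil\log_2k\rceil$ and Lemma 6 with $\ell=\lfloor\log_2k\rfloor$. For fixed $k$, apply the last statement of Theorem 1 and Lemma 5 with $\ell=\lfloor\log_2k\rfloor$. □

The same estimates determine how many rules boosting needs to catch up. Fix $0<\varepsilon<1$. By (7), corrective and idealized boosting reach $(1-\varepsilon)\Delta(f_k^*)$ within $\lceil4A(k,d)/\varepsilon\rceil$ rounds. By Lemma 4, no number of rounds below $(1-\varepsilon)S/2$ suffices on all product designs. The worst-case number of rounds is therefore $\Theta(k\log^{d-1}k)$ for fixed $d$, and $\Theta(d^{\lfloor\log_2k\rfloor})$ for fixed $k$. For $d=k=2^\ell$ it is $k^{(1+o(1))\log_2k}$, so independence alone gives a quasi-polynomial bound in $k$ and $d$ but no polynomial one.

## 5 Conclusion

For independent features, the cost of selecting rules greedily is governed by a single binomial coefficient in $d$ and $\log_2k$. With one feature, boosting always recovers a constant fraction of the optimal risk reduction, so the example of [19] has the right order. With more features, the fraction can vanish as $k$ grows, and each additional feature costs exactly one factor of $\log k$. This also bounds how much an exact method, such as mixed integer programming, can gain over boosting on these data.

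Several questions remain open. We have not determined the exact constant for $d=1$, and our other constants are large and unoptimized. When $d$ and $\log k$ are comparable, the two sides of (12) may differ by a factor polynomial in $k$. We do not know whether the factor $1/\varepsilon$ in the number of rounds is necessary on product designs. Finally, the analysis covers the squared loss with exact search for each rule, and it would be useful to extend it to the logistic loss and to heuristic rule search.
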